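# MOFRA: Moving-Frame Adaptation for Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ellipsoidal trust region is meant to follow a local geometry that is unknown and that rotates during the run. Existing bounds show that a varying metric preserves the usual order of complexity, but not that a good metric can be found. This paper proves that function values suffice to compete with every smoothly moving metric, on nonconvex objectives and at additive cost. The method, MOFRA, learns polynomial vector fields from quadratic interpolation models and generates trial points by random walks along their flows. Suppose the objective has initial gap $F$ and is $L$-smooth in an unknown moving frame of class $C^k$ and stiffness $\kappa$. Then $\varepsilon$-stationarity in that frame costs $O(nLF\varepsilon^{-2})$ expected evaluations, as for a known metric, plus a tracking term that grows like $\kappa^{1/k}$ up to logarithms. For analytic frames in fixed dimension, the tracking term is polylogarithmic in $\kappa$. A lower bound of order $\kappa^{1/(k+1)}$ holds for all randomized methods, already in the plane. The bounds count function evaluations, not arithmetic.

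## 1 Introduction

In derivative-free optimization (DFO), the cost of minimizing $f:\mathbb R^n\to\mathbb R$ is the number of function values requested. This cost can depend heavily on the coordinates in which the problem is posed. Hu, Xie, Yuan, and Zhang [1] address the difficulty with MATRO, which shapes an ellipsoidal trust region from the interpolation Hessian. They stress that a fixed rescaling is not enough, because the stiff directions turn as the iterate moves. Their evaluation counts are almost insensitive to an imposed linear distortion. Their $O(n^2\varepsilon^{-2})$ bound, however, holds for any bounded sequence of metrics, so it cannot express a gain from choosing the metric well.

The question behind that work is whether a method can perform as though it had been told the best moving metric. A curved valley shows what this requires. Let

$$f(x)=(1-x_1)^2+\kappa^2(x_2-x_1^2)^2,\qquad \kappa\gg1 .$$

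On a segment of horizontal extent $s$, the second difference of $x_2-x_1^2$ has magnitude $s^2/2$. If the segment lies in $\{f\le1\}$, this is at most $4/\kappa$. A polygonal path from the origin to the minimizer within that level set therefore has at least $\sqrt{\kappa/8}$ segments, whichever ellipsoids produce it.

Now consider the vector fields $E_1=(1,2x_1)$ and $E_2=(0,1/\kappa)$. Along the flow of either one, $f$ has second derivative $2$. In this moving frame the problem is perfectly conditioned. The object to be learned is thus a family of vector fields, and the steps should follow their flows.

We show that such fields can be learned without convexity. Let $M(x)$ be any metric whose frame is of class $C^k$, varies at rate $\beta$, has stiffness $\kappa$, and makes $f$ $L$-smooth (Definition 2.2). Theorem 4.4 produces a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2_{M(\hat x)^{-1}}\le\varepsilon^2$ in an expected number of evaluations at most

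$$C\,\frac{nLF}{\varepsilon^2}+\Pi\left[1+\frac{\beta F}{\varepsilon}\Big(\frac{\kappa\sqrt{LF}}{\varepsilon}\Big)^{1/k}\right]. \tag{1.1}$$

Here $C$ is absolute, and $\Pi$ is polynomial in $n\binom{n+k-1}{n}$ and in the logarithms of the problem data. One run serves all metrics with the given parameters. The class includes $f(x)=\phi(A\,c(x))$, where the smooth nonconvex function $\phi$, the ill-conditioned matrix $A$, and the diffeomorphism $c$ are all unknown.

**Table 1.** Dependence of the evaluation count on $\kappa$, with the other parameters fixed and the derivatives of $f$ polynomially bounded in $\kappa$.

| Unknown frame | Evaluations | Statement |
|---|---|---|
| analytic | $\operatorname{polylog}\kappa$ | Corollary 4.5 |
| class $C^k$, upper bound | $\kappa^{1/k}\operatorname{polylog}\kappa$ | Theorem 4.4 |
| class $C^k$, every method | $\Omega(\kappa^{1/(k+1)})$ | Theorem 5.1 |

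Two ideas organize the proof. The first is to randomize. The fields along which $f$ has small curvature do not form a convex set, but the generator of a random walk along several fields is linear in their covariance. Failures of the walk therefore give cutting planes.

The second idea concerns where those cuts are found. A cut must compare all the fields at one point, whereas the walk feels the curvature of each field along its own flow line. Since the flows do not commute, these averages can differ. An entropy estimate shows that the walk nearly forgets which field it used last, and this makes the two averages agree.

Section 2 sets up the framework, and Section 3 gives the frame-selection rule. Sections 4 and 5 prove the upper and lower bounds.

### 1.1 Related work

Interpolation-based trust-region theory is developed in [2]. In a known Euclidean metric, the standard bound for objectives with Lipschitz gradient is $O(nLF\varepsilon^{-2})$ evaluations. It is attained by random search [3] and by model-based methods [4]. In the valley above, the Euclidean constant $L$ is of order $\kappa^2$. Ellipsoidal DFO methods are analyzed in [1] and, in random subspaces, in [5].

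The closest work on competing with an unknown metric is the multidimensional backtracking of Kunstner, Portella, Schmidt, and Harvey [6]. It applies cutting planes to preconditioners and matches the best fixed diagonal one, within a factor $\sqrt{2n}$, on strongly convex problems with gradients. Other approaches include variable metric random pursuit [7] and online learning of preconditioners [8, 9]. Riemannian complexity bounds [10] allow a position-dependent metric but take it as given. Curved steps for narrow valleys appear in geodesic acceleration [11]. I know of no earlier bound of the form (1.1) for an unknown position-dependent metric.

Several ingredients are borrowed. Acting on a hypothesis until the data refute it is the principle of [12], and bisection is combined with cutting planes for nonconvex problems in [13]. Counting violated quadratic constraints in a lifted space is an eluder-dimension argument [14]. Lemma 4.1 adapts the entropy method for random walks [15, 16]. The lower bound belongs to the family of hidden-path constructions [17, 18].

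### 1.2 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm or an induced operator norm, and $\partial^j$ is the $j$th derivative. For a vector field $X$, its flow is $e^{tX}$ and $Xf=\langle\nabla f,X\rangle$. Thus

$$X^2f=X^\top\nabla^2f\,X+\langle\nabla f,\partial X[X]\rangle$$

is the second derivative of $f$ along the flow. We write $u_+=\max\{u,0\}$, and $C$ denotes absolute constants. Fix $F\ge f(x_0)-\inf f$ and $\delta_0\in(0,F]$, and put

$$\mathcal L=\{x:f(x)\le f(x_0)+\delta_0\}.$$

Function values are exact, and computation that does not evaluate $f$ is not counted.

## 2 Moving-Metric Framework

This section describes the metrics against which the method competes and then the method itself.

### 2.1 Frames and the metric contract

**Assumption 2.1 (Crude bounds).** The function $f\in C^3(\mathbb R^n)$ is bounded below. A known number $\Gamma\ge3$ bounds $\|\partial^jf\|$, $j=1,2,3$, within distance $1/\Gamma$ of $\mathcal L$.

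Only $\log\Gamma$ enters the complexity.

**Definition 2.2 (Moving metric).** Let $T(x)$ be an invertible $C^k$ matrix field, $k\ge1$. Put $M=T^\top T$ and $B=T^{-1}$, and let $E_\alpha(x)=B(x)\alpha$ for $\alpha\in\mathbb R^n$. We call $M$ a *$(k,L,\beta,\kappa)$-metric for $f$* if the following conditions hold, the first two within distance $1/\beta$ of $\mathcal L$ and the third on $\mathcal L$:

- **(C1)** $\|B\|\le1$ and $\|\partial^kB\|\le k!\,\beta^k$;
- **(C2)** $\|T\|\le\kappa$ and $\|\partial T\|\le\beta\kappa$;
- **(C3)** $|E_\alpha^2f|\le L\|\alpha\|^2$ for all $\alpha$.

The associated stationarity measure is $\chi=\|\nabla f\|_{M^{-1}}=\|B^\top\nabla f\|$, as in [1].

**Lemma 2.3 (Gradient bound).** Under (C1) and (C3), $\chi^2\le4LF$ on $\mathcal L$.

*Proof.* For $z\in\mathcal L$, choose a unit vector $\alpha$ with $E_\alpha f(z)=-\chi(z)$. The flow from $z$ stays in $\mathcal L$ while $f$ decreases along it. By (C3), this lasts for time at least $\chi(z)/L$ and lowers $f$ by at least $\chi(z)^2/(2L)$. The decrease is at most $F+\delta_0\le2F$. ∎

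**Proposition 2.4 (Two sources of moving metrics).** Let $T$ satisfy (C1) and (C2).

1. If $f(x)=\phi(A\,c(x))$, $\|\nabla^2\phi\|\le L$, and $T=A\,\partial c$, then (C3) holds and $\chi(x)=\|\nabla\phi(A\,c(x))\|$.
2. If $|s^\top\nabla^2f\,s|\le L_0\|Ts\|^2$ and $\|T\,\partial B[s]\|\le\sigma\|Ts\|$ on $\mathcal L$ for all $s$, then (C3) holds with $L=2L_0+4\sigma^2F$.

*Proof.* In the first case, $x\mapsto A\,c(x)$ maps the flow of $E_\alpha$ to translation with velocity $\alpha$.

In the second case, the formula for $X^2f$ gives (C3) with $L'=L_0+\sigma\sup_{\mathcal L}\chi$, which is finite because $\chi\le\Gamma$. By Lemma 2.3,

$$L'\le L_0+2\sigma\sqrt{L'F}\le L_0+L'/2+2\sigma^2F .$$

Rearranging gives the claim. ∎

The first case is a nonlinear version of the distortion experiment in [1]. If $\|A^{-1}\|\le1$ and $\|(\partial c)^{-1}\|\le1$, then $\beta$ depends only on $c$, and $\kappa$ is proportional to $\|A\|$. The second case is a field of ordinary ellipsoids whose relative change is bounded per unit of metric length.

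### 2.2 Local polynomial fields

The method takes as input an order $k$, a radius $\rho$, and a decrease scale $\delta\le\delta_0$, with $\rho,\delta\in[1/\Gamma,\Gamma]$. Let $\mathcal P$ be the space of polynomial vector fields of degree less than $k$. Its dimension is

$$D=n\binom{n+k-1}{n}\ge\max\{n,k\}.$$

A run consists of phases. Each phase has a center $y$ and works in the closed ball $\mathcal B_y$ of radius $\rho$ about $y$. Put $\|X\|_y=\max_{\mathcal B_y}\|X\|$. By John's ellipsoid theorem, there is a linear parametrization $a\mapsto X_a$ of $\mathcal P$ by $\mathbb R^D$ with

$$\frac{\rho}{\tau\sqrt D}\|a\|\le\|X_a\|_y\le\frac\rho\tau\|a\|, \tag{2.1}$$

where the time budget $\tau\ge1$ is fixed in Section 3.4. Kellogg's inequality [19] states that $\|\partial X\|\le k^2\|X\|_y/\rho$ on $\mathcal B_y$ for polynomial maps of degree at most $k$. In particular,

$$|\operatorname{div}X_a|\le nk^2/\tau\quad\text{on }\mathcal B_y,\qquad\|a\|\le1. \tag{2.2}$$

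For $z\in\mathcal B_y\cap\mathcal L$, define a vector $\gamma(z)$ and a symmetric matrix $Q(z)$ by

$$a^\top\gamma(z)=X_af(z)/\delta,\qquad a^\top Q(z)a=X_a^2f(z)/\delta .$$

Both are known linear functions of $\nabla f(z)$ and $\nabla^2f(z)$. A *probe* at $z$ interpolates a quadratic on a fixed poised pattern of $(n+1)(n+2)/2$ points, scaled to a small radius about $z$. The gradient and Hessian errors tend to zero with the radius, at a rate determined by $n$ and $\Gamma$ [2, Chapter 3]. We choose the radius so that the resulting estimates satisfy

$$\|\hat\gamma(z)-\gamma(z)\|\le1,\qquad\|\hat Q(z)-Q(z)\|\le1. \tag{2.3}$$

### 2.3 The abstract algorithm

The selection rule, the audit, and the constants $m,N,h,p,U,\bar Z$ are specified in Section 3.

**Algorithm 1 (MOFRA).** Set $x=y=x_0$ and start with an empty archive $Z$. Repeat the following steps.

1. *Select.* From $Z$, either stop and return $y$ and a probability distribution $\pi$ on $Z$, or obtain fields $X_i=X_{b_i}$ with $\|b_i\|\le1$, $i=1,\dots,m$.
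2. *Walk.* Draw $Y_0$ uniformly from the ball of radius $\rho/(100\tau\Gamma^3)$ about $x$. For $j=0,\dots,N$, draw $i_j\in\{1,\dots,m\}$ and $t_j\in[-h,h]$ uniformly and independently, and set $Y_{j+1}=e^{t_jX_{i_j}}Y_j$. Draw $\nu$ uniformly from $\{0,\dots,N\}$ and evaluate the trial point $Y_\nu$.
3. *Audit.* With probability $p$, audit the arc $(Y_\nu,i_\nu,|t_\nu|)$. This may add one point to $Z$ or supply a second trial point.
4. *Accept.* Move $x$ to the best trial point if this lowers $f$ by at least $\delta/4000$.
5. *Restart.* If $f(y)-f(x)\ge U\bar Z\delta$, begin a new phase with $y=x$ and $Z=\emptyset$.

The fields are known polynomials, so the whole of Step 2 costs one evaluation.

## 3 Frames from Interpolation Models

We now construct the fields from archived probes. The archive grows only when a probe contradicts the current choice, and this can happen only a limited number of times in a phase.

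Within an iteration, progress is measured by

$$u(z)=\frac{f(x)-f(z)}\delta,\qquad\psi=\varphi(u),\qquad\varphi(u)=(1+u)_+^3-2u_+^3+(u-1)_+^3 .$$

The function $\varphi$ vanishes for $u\le-1$ and satisfies

$$\varphi''=6(1-|u|)_+,\qquad0\le\varphi'\le\min\{6,\,3+6u_+\},\qquad0\le\varphi\le1+6u_+ . \tag{3.1}$$

Only points with $u>-1$ are probed, and these lie in $\mathcal L$.

By Assumption 2.1 and Kellogg's inequality, there is a known $\Lambda=(D\Gamma)^{C}$ with the following property. If $X\in\mathcal P$ and $\|X\|_y\le\rho$, then $|X^2f|/\delta\le\Lambda-1$ on $\mathcal B_y\cap\mathcal L$, and $X^2\psi$ is $\Lambda$-Lipschitz in time along the flow of $X$ in $\mathcal B_y$. Applying this to $\tau X_a$ with $\|a\|\le1$ gives

$$\|\hat Q(z)\|\le\Lambda,\qquad t\mapsto X_a^2\psi(e^{tX_a}z)\ \text{ is }(\Lambda/\tau)\text{-Lipschitz}. \tag{3.2}$$

### 3.1 The selection rule

Let $d=D(D+1)/2$ and $m=d+1$. Define

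$$
\begin{aligned}
\mathcal A&=\{a:\|a\|\le1,\ |a^\top\hat Q(z)a|\le2\text{ for all }z\in Z\},\\
\mathcal W&=\operatorname{conv}\{aa^\top:a\in\mathcal A\},\\
\mathcal K_\theta&=\{W\in\mathcal W:\hat\gamma(z)^\top W\hat\gamma(z)\ge\theta\text{ for all }z\in Z\}.
\end{aligned}
$$

If $\mathcal K_{12}=\emptyset$, the minimax theorem gives a distribution $\pi$ on $Z$ with

$$\mathbb E_{z\sim\pi}\,\hat\gamma(z)^\top W\hat\gamma(z)<12\qquad\text{for all }W\in\mathcal W, \tag{3.3}$$

and the method stops. Otherwise, let $W$ be the centroid of $\mathcal K_6$. Since $\mathcal A$ is star-shaped about the origin, Carathéodory's theorem gives

$$W=\sum_{i=1}^mb_ib_i^\top,\qquad b_i\in\mathcal A,\qquad\sum_i\|b_i\|^2\le1 .$$

These are the vectors used in Step 1.

**Proposition 3.1 (Stopping certificate).** When the method stops, every $X\in\mathcal P$ satisfies

$$\mathbb E_{z\sim\pi}\,(Xf(z))^2\le20\max\Big\{\delta\max_{z\in Z}|X^2f(z)|,\ \ \frac{D\tau^2\delta^2}{\rho^2}\|X\|_y^2\Big\}. \tag{3.4}$$

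*Proof.* Scale $X=X_a\ne0$ so that the outer maximum equals $\delta^2$. Then $\|a\|\le1$ by (2.1), and $a\in\mathcal A$ by (2.3). Taking $W=aa^\top$ in (3.3) and using (2.3) again gives $\mathbb E_\pi(a^\top\gamma)^2\le(\sqrt{12}+1)^2<20$. ∎

**Definition 3.2 (Informative point).** A point $z\in\mathcal B_y$ with $u(z)>-1$ is *informative* if at least one of the following holds:

- (a) $|b_i^\top\hat Q(z)b_i|>4d$ for some $i$;
- (b) $\operatorname{tr}(W\hat Q(z))>2$;
- (c) $\hat\gamma(z)^\top W\hat\gamma(z)<6$.

Only informative points are added to $Z$.

**Proposition 3.3 (Size of the archive).** At most $\bar Z=1+\lceil4d\ln(2\Lambda)\rceil$ points are added in a phase.

*Proof.* Volumes are taken in the $d$-dimensional space of symmetric matrices. The sets above shrink as $Z$ grows. By (3.2), $\mathcal A$ always contains the ball of radius $\Lambda^{-1/2}$.

Let $\mathcal W_0$ be the initial value of $\mathcal W$. As long as some $W'\in\mathcal K_{12}$ exists,

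$$\tfrac12W'+\tfrac1{2\Lambda}\mathcal W_0\subseteq\mathcal K_6\subseteq\mathcal W_0 .$$

A point of type (b) or (c) confines $\mathcal K_6$ to a half-space that excludes its centroid. By Grünbaum's theorem [20], such a half-space holds at most a fraction $1-1/e$ of the volume. Apart from the last addition, there are therefore at most $2.2\,d\ln(2\Lambda)$ such points.

For type (a), let $\mathcal S=\operatorname{conv}\{\pm aa^\top:a\in\mathcal A\}$, with initial value $\mathcal S_0$. Then $\Lambda^{-1}\mathcal S_0\subseteq\mathcal S\subseteq\mathcal S_0$. Use $\langle\hat Q(z),\cdot\rangle$ as a height coordinate, and let $A_0$ be the area of the central section of $\mathcal S$. This is the largest section, by symmetry and Brunn's theorem.

The body $\mathcal S$ contains two cones of height $4d$ over that section, so its volume is at least $8A_0$. The new body lies between heights $-2$ and $2$, so its volume is at most $4A_0$. Hence there are at most $d\log_2\Lambda$ points of type (a). Adding the two counts proves the claim. ∎

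### 3.2 A bounded minorant of the curvature

Set $v_i(z)=0$ if $u(z)\le-1$ or $z$ is informative. Otherwise set

$$v_i(z)=\varphi''(u)\Big(\tfrac12\min\{(b_i^\top\hat\gamma)^2,6\}-\|b_i\|^2\Big)-\varphi'(u)\big(b_i^\top\hat Qb_i+\|b_i\|^2\big).$$

One probe computes $v_i(z)$, and $|v_i|\le V:=24m$.

**Lemma 3.4 (Pointwise inequalities).** If $z\in\mathcal B_y$ is not informative, then $X_i^2\psi(z)\ge v_i(z)$ for every $i$. At every $z\in\mathcal B_y$,

$$\sum_iv_i(z)\ge\psi(z)-36u_+(z)-\mathbf 1\{z\text{ is informative}\}. \tag{3.5}$$

*Proof.* All terms vanish if $u\le-1$. Otherwise,

$$X_i^2\psi=\varphi''\,(b_i^\top\gamma)^2-\varphi'\,b_i^\top Qb_i .$$

By (2.3), $(b_i^\top\gamma)^2\ge\frac12(b_i^\top\hat\gamma)^2-\|b_i\|^2$ and $b_i^\top Qb_i\le b_i^\top\hat Qb_i+\|b_i\|^2$. This proves the first claim.

At an informative point, (3.5) follows from $\psi\le1+6u_+$. At any other point with $u>-1$, the failure of (b) and (c) gives $\sum_iv_i\ge2\varphi''-3\varphi'$. It remains to check that $\varphi+3\varphi'\le2\varphi''+36u_+$. For $s=1+u\in[0,1]$, this reads $s^3+9s^2\le12s$. For $u\ge0$, the left side is at most $10+24u$, while $2\varphi''\ge12-12u$. ∎

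### 3.3 Auditing an arc

Informative points may occupy a very thin set, so sampling alone does not find them. The audit locates them through their effect on second differences.

Fix $z$ and $i$, and write $w(s)=\psi(e^{sX_i}z)$ and $v(s)=v_i(e^{sX_i}z)$. For a triple $S=(s_0<s_1<s_2)$, let $\omega_S$ be the triangular probability density on $[s_0,s_2]$ with peak at $s_1$. The second divided difference $w[S]$ satisfies $2w[S]=\int w''\omega_S$. Define the *defect*

$$\operatorname{def}(S)=\int v\,\omega_S-2w[S]=\int(v-w'')\,\omega_S .$$

Put $\eta=1/(100m)$, $J=\lceil\log_2(2\Lambda)\rceil$, and $R=\lceil C(VJ/\eta)^2\ln(2J)\rceil$.

**Lemma 3.5 (Search for an informative point).** Let $S$ have length at most $\tau$, with its flow line in $\mathcal B_y$. There is a search using $O(n^2JR)$ evaluations that finds an informative point with probability at least $1/2$ whenever $\operatorname{def}(S)\ge\eta$.

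*Proof.* Insert the midpoints of the two gaps of $S$. The five points form three consecutive triples. The density $\omega_S$ is a convex combination of their densities, so one of them has defect at least $\operatorname{def}(S)$. Estimate each of the three defects from $R$ samples of $v$, and keep the triple with the largest estimate. Repeat this $J$ times, and then draw $R$ samples from the last density. Stop if any sample is informative.

For the analysis, let the search continue past informative samples. By Hoeffding's inequality, all $3J$ estimates are within $\eta/(4J)$ of their targets with probability at least $3/4$. In that case the last triple has defect at least $\eta/2$.

The largest gap is halved in each round, so the last triple has length at most $\tau/\Lambda$. By (3.2), $v-w''$ has oscillation at most $2V+1$ on it. Since its mean is at least $\eta/2$, each final sample has $v>w''$ with probability at least $\eta/(4V+2)$. Such a sample is informative by Lemma 3.4, and one occurs with probability at least $3/4$. ∎

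Let $G\ge4V$ be a slope threshold, and let $0<r\le h\le1$. Call the arc $(z,i,r)$ *sound* if

$$|w(\pm r)-w(0)|\le Gh\qquad\text{and}\qquad\operatorname{def}(-r,0,r)<\eta. \tag{3.6}$$

The audit performs the following steps and returns the first informative point it meets.

- **(A1)** Test whether $z$ is informative.
- **(A2)** Search the triple $(-r,0,r)$.
- **(A3)** If the first condition in (3.6) fails, reverse time if necessary to obtain $s_0$ and $s_1=s_0+r$ in $[-r,r]$ with $w(s_1)-w(s_0)>Gr$. Put $s_2=s_0+G/(2V)$ and search $(s_0,s_1,s_2)$. If nothing is found, offer the point at time $s_2$ as a trial point.

**Proposition 3.6 (Outcome of an audit).** Suppose $U\ge1$ and $G^2=28VU$. If $z$ is informative or the arc is not sound, then with probability at least $1/2$ the audit yields an informative point or a trial point with $u\ge U$.

*Proof.* By (A1) and Lemma 3.5, we need only consider (A3) with $\operatorname{def}(s_0,s_1,s_2)<\eta$. Then $w[s_0,s_1,s_2]>-V$. Newton's interpolation formula and $w(s_0)\ge0$ give

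$$w(s_2)\ge G\,\frac G{2V}-V\Big(\frac G{2V}\Big)^2=\frac{G^2}{4V}=7U .$$

By (3.1), $u\ge U$ at this point. ∎

### 3.4 Parameters

Let $1/p=O(n^2JR)$ be an upper bound on the cost of an audit. Let $N\ge6m$ be the least integer such that

$$6mV\sqrt{\frac{\mathcal H}{2N}}\le\frac1{100},\qquad\mathcal H:=1+n\ln(1+100N\Gamma^3). \tag{3.7}$$

Then set, in this order,

$$h=\sqrt{\frac{6m}N},\qquad G=\frac{11200\,VN^2}p,\qquad q=\frac1{400N^2G},\qquad U=\frac1{pq},$$

$$\tau=2nk^2(4000U\bar Z+1)(N+G).$$

These values satisfy $G^2=28VU$. Each of $1/p,N,G,U,\bar Z,\tau$ is at most $(2D\ln\Gamma)^C$.

The choice of $\tau$ keeps the method inside $\mathcal B_y$. Fewer than $4000U\bar Z$ moves of a phase precede any one of its iterations. Each iteration reaches its points within flow time $N+G$ of $x$, counting the initial perturbation as one unit. The total time is at most $\tau/2$, and speeds are at most $\rho/\tau$ by (2.1).

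## 4 Convergence under a Moving Metric

The analysis shows that each iteration either lowers $f$ by a fixed multiple of $\delta$ in expectation or gives the audit a definite chance of success. Sections 4.1 and 4.2 concern one iteration and are conditional on its past.

### 4.1 The walk forgets its last step

Let $I_j$ be the mutual information between $(i_j,t_j)$ and $Y_{j+1}$.

**Lemma 4.1 (Entropy budget).** $\sum_{j<N}I_j\le\mathcal H$.

*Proof.* Each $Y_j$ has a bounded density with bounded support, so its differential entropy $H(Y_j)$ is finite. Given $(i_j,t_j)$, the point $Y_{j+1}$ is the image of $Y_j$ under a diffeomorphism. By Liouville's formula and (2.2), the logarithm of its Jacobian is at least $-hnk^2/\tau\ge-1/N$. Since $Y_j$ is independent of $(i_j,t_j)$,

$$I_j=H(Y_{j+1})-H(Y_{j+1}\mid i_j,t_j)\le H(Y_{j+1})-H(Y_j)+1/N .$$

The point $Y_0$ is uniform on a ball of radius $r_0=\rho/(100\tau\Gamma^3)$, and $Y_N$ lies in a ball of radius $r_0+N\rho/\tau$. Hence $H(Y_N)-H(Y_0)\le n\ln(1+100N\Gamma^3)$. Summing over $j$ proves the claim. ∎

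### 4.2 Expected decrease

Call an index $j\le N$ *bad* if $Y_j$ is informative or the arc $(Y_j,i_j,|t_j|)$ is not sound.

**Lemma 4.2 (Decrease or detection).** If $\Pr(\nu\text{ is bad})\le q$, then $\mathbb E\,u_+(Y_\nu)\ge1/2000$.

*Proof.* Let $\bar q$ be the probability that some index is bad, so that $\bar q\le2Nq$. Let $j_*$ be the first index whose arc is not sound, or $\infty$ if there is none. Put $\mu_j=\mathbb E\psi(Y_j)$.

The initial perturbation gives $|u(Y_0)|\le0.01$, so $0.97\le\psi(Y_0)\le2$. Up to index $j_*$ we have $\psi\le2+NG$ by (3.6). Since $\psi\ge0$, it follows that for $l\le N$,

$$\mu_l\ge\mu_0+\sum_{j<l}\mathbb E\big[(\psi(Y_{j+1})-\psi(Y_j))\mathbf 1\{j_*>j\}\big]-(2+NG)\bar q. \tag{4.1}$$

Consider the $j$th summand. Let $r=|t_j|$, and let $w$ and $v$ belong to the $j$th arc. The event $\{j_*>j\}$ does not depend on the sign of $t_j$. Averaging over that sign replaces the increment by half of $w(r)+w(-r)-2w(0)$. On a sound arc,

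$$w(r)+w(-r)-2w(0)\ge\int_{-r}^r(r-|s|)\,v(s)\,ds-\eta r^2 .$$

The integral has magnitude at most $Vh^2$. Also $\mathbb Er^2=h^2/3$, and $\mathbb E(r-|s|)_+=(h-|s|)^2/(2h)$ for $|s|\le h$. Removing the indicator therefore shows that the summand is at least

$$\tfrac12\,\mathbb E\big[(h-|t_j|)^2\,v_{i_j}(Y_{j+1})\big]-\frac{\eta h^2}6-\frac{Vh^2}2\,\bar q. \tag{4.2}$$

If $Y_{j+1}$ were independent of $(i_j,t_j)$, the first term would equal

$$\frac{h^2}{6m}\,\mathbb E\sum_iv_i(Y_{j+1})=\frac1N\,\mathbb E\sum_iv_i(Y_{j+1}).$$

By Pinsker's inequality, the joint law is within total variation distance $\sqrt{I_j/2}$ of the product law. The error in this replacement is thus at most $Vh^2\sqrt{I_j/2}$. By Cauchy–Schwarz, Lemma 4.1, and (3.7), these errors sum to at most $0.01$.

The terms $\eta h^2/6$ sum to at most $m\eta=0.01$. After (3.5) is applied, the terms involving $\bar q$ sum to at most

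$$(3+NG+3mV)\,\bar q\le4N^2Gq=0.01 .$$

Combining these estimates with (4.1) gives

$$\mu_l\ge0.94+\frac1N\sum_{j=1}^l\mu_j-72\,\mathbb Eu_+(Y_\nu),\qquad0\le l\le N .$$

Suppose that $\mathbb Eu_+(Y_\nu)<1/2000$. Then $\mu_l\ge0.9$ for all $l$, and substituting this back gives $\mu_l\ge0.9(1+l/N)$. Averaging over $l$ yields $\mathbb E\psi(Y_\nu)\ge1.35$. But (3.1) gives $\mathbb E\psi(Y_\nu)\le1.003$, a contradiction. ∎

### 4.3 Evaluation complexity

The first theorem does not assume that a good metric exists.

**Theorem 4.3 (Stationarity along all polynomial fields).** Under Assumption 2.1, Algorithm 1 stops almost surely, after an expected number of evaluations at most

$$C\,F/\delta+(2D\ln\Gamma)^C .$$

Its output $\pi$ is supported on at most $\bar Z$ points of $\mathcal B_y\cap\mathcal L$ and satisfies (3.4) for every $X\in\mathcal P$.

*Proof.* Give each iteration a reward equal to its decrease in $f/\delta$, plus $U$ if it adds a point to $Z$.

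If $\Pr(\nu\text{ is bad})\le q$, Lemma 4.2 and Step 4 give an expected reward of at least $1/2000-1/4000$. Otherwise, Proposition 3.6 gives an expected reward of at least $pqU/2=1/2$. In both cases the conditional expected reward is at least $1/4000$.

By Step 5 there are at most $1+F/(U\bar Z\delta)$ phases. Proposition 3.3 then bounds the total reward of any run by $2F/\delta+U\bar Z$. The expected number of iterations is consequently at most $4000(2F/\delta+U\bar Z)$. By the choice of $p$, each iteration uses at most two evaluations in conditional expectation. Proposition 3.1 gives the last assertion. ∎

We now apply the certificate to the Taylor polynomial of an unknown frame.

**Theorem 4.4 (Competing with every moving metric).** Let $k,L,\beta,\kappa\,(\ge1)$ and $\varepsilon$ be given, with $\varepsilon^2\le L\delta_0$. Let Assumption 2.1 hold with a number $\Gamma$ that also bounds $\kappa$, $L^{\pm1}$, $F^{\pm1}$, $\beta^{\pm1}$, and $\varepsilon^{\pm1}$. With inputs determined by these numbers, Algorithm 1 returns a distribution $\pi$ on $\mathcal L$ such that

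$$\mathbb E_{z\sim\pi}\,\|\nabla f(z)\|^2_{M(z)^{-1}}\le\varepsilon^2$$

for every $(k,L,\beta,\kappa)$-metric $M$ for $f$. The expected number of evaluations is at most (1.1), with $\Pi=(2D\ln\Gamma)^C$.

*Proof.* Put

$$\theta=\frac{\varepsilon}{2\sqrt{LF}}\le\frac12,\qquad\rho=\frac1\beta\Big(\frac\theta\kappa\Big)^{1/k},\qquad\frac1\delta=\frac{240nL}{\varepsilon^2}+\frac{240nk\tau\sqrt D}{\varepsilon\rho}.$$

Run the algorithm with the larger crude bound $\Gamma'=(D\Gamma)^{C'}$. The number $\tau$ does not depend on $\rho$ or $\delta$ and is polylogarithmic in $\Gamma'$. For a large absolute $C'$, we therefore have $\rho,\delta\in[1/\Gamma',\Gamma']$. Also $\delta\le\delta_0$. Theorem 4.3 now gives (1.1).

Fix a metric as in the statement. Let $\tilde B$ be the Taylor polynomial of $B$ of degree $k-1$ at the final center $y$. Since $\beta\rho\le1$, conditions (C1) and (C2) hold on $\mathcal B_y$, where

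$$\|\tilde B-B\|\le(\beta\rho)^k,\qquad\|\partial(\tilde B-B)\|\le k(\beta\rho)^k/\rho .$$

Write $\tilde B=B(I+\Xi)$ with $\Xi=T(\tilde B-B)$. By (C2),

$$\|\Xi\|\le\theta,\qquad\|\partial\Xi\|\le\beta\theta+k\theta/\rho\le2k\theta/\rho .$$

Let $X\in\mathcal P$ be a column of $\tilde B$. Then $X=B\alpha$, where $\alpha(\cdot)$ is a column of $I+\Xi$. Both $\|\alpha\|$ and $\|X\|_y$ are at most $3/2$. For $z\in\mathcal B_y\cap\mathcal L$, the product rule gives

$$X^2f(z)=E_{\alpha(z)}^2f(z)+\big\langle\partial\alpha[X],\,B^\top\nabla f\big\rangle(z).$$

By (C3) and Lemma 2.3,

$$|X^2f(z)|\le\frac94L+\frac{3k\theta}\rho\cdot2\sqrt{LF}\le3\Big(L+\frac{k\varepsilon}\rho\Big).$$

Moreover $\|\Xi\|\le1/2$ implies $\chi\le2\|\tilde B^\top\nabla f\|$. Summing (3.4) over the $n$ columns gives

$$\mathbb E_\pi\chi^2\le\max\Big\{240n\delta\Big(L+\frac{k\varepsilon}\rho\Big),\ \frac{180nD\tau^2\delta^2}{\rho^2}\Big\}\le\varepsilon^2 .\qquad∎$$

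For $k\ge2$, the tracking term in (1.1) is of lower order in $1/\varepsilon$ than the leading term. For analytic frames, the order $k$ can be chosen to suit $\kappa$.

**Corollary 4.5 (Analytic frames).** Suppose (C1) holds for every $k$ with the same $\beta$, and put $\Theta=\kappa\sqrt{LF}/\varepsilon$. The conclusion of Theorem 4.4 holds at expected cost $CnLF\varepsilon^{-2}+\Pi_*(1+\beta F/\varepsilon)$, where

$$\Pi_*=(2n\ln\Gamma)^C\min\Big\{(2+\ln\Theta)^{Cn},\ \exp\big(C\sqrt{\ln(n+1)\ln\Theta}\,\big)\Big\}.$$

*Proof.* For the first bound, take $k=1+\lceil\ln\Theta\rceil$ and use $D\le nk^n$. For the second, take $k=1+\lceil\sqrt{\ln\Theta/\ln(n+1)}\,\rceil$ and use $D\le(n+1)^k$. ∎

Under gradient domination, the unknown metric disappears from the conclusion.

**Corollary 4.6 (Global minimization).** Suppose $\delta_0=F$, and some $(k,L,\beta,\kappa)$-metric satisfies $\chi^2\ge2\mu(f-\inf f)$ on $\mathcal L$ for a known $\mu\in(0,L]$. Let $0<\zeta\le F/2$, and let $\Gamma$ also bound $1/\mu$ and $1/\zeta$. A point with $f-\inf f\le\zeta$ can be found at expected cost

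$$\Big(\frac{CnL}\mu+\Pi\Big)\log_2\frac F\zeta+\Pi\,\beta\sqrt{F/\mu}\,\big(\kappa\sqrt{L/\mu}\big)^{1/k}.$$

*Proof.* Apply Theorem 4.4 with $\varepsilon^2=\mu F$. The best point of $Z\cup\{x_0\}$ has gap at most $F/2$. Restart there with $F$ and $\delta_0$ halved. The level sets are nested, so the hypotheses persist. The terms containing $\beta$ form a geometric series. ∎

## 5 A Lower Bound on the Tracking Cost

For frames of finite smoothness, a power of $\kappa$ cannot be avoided.

**Theorem 5.1 (Cost of an unknown frame).** Let $n=2$, $F=2$, $\delta_0=1/2$, and $k\ge1$. There are an absolute constant $L$ and a constant $c_k>0$ for which the following holds for all large $\kappa$. Any randomized method that, for every $f$ with a $(k,L,1,\kappa)$-metric, finds $\hat x\in\mathcal L$ with $\chi(\hat x)<1/8$ with probability at least $1/2$ needs a budget of at least $c_k\kappa^{1/(k+1)}$ evaluations. This remains true when $\Gamma=O(\kappa^3)$ is given.

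By Markov's inequality, the same order of lower bound applies to the expected-cost guarantee of Theorem 4.4 with $\varepsilon=1/16$.

*Proof.* The symbols introduced here are local to this proof.

*Construction.* Fix three smooth functions:

- $b:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $b(0)=1$;
- a nondecreasing $a:\mathbb R\to[0,3]$ with bounded derivatives and $a(t)=1+t$ on $[-3/4,1]$;
- a ramp $R$ with $R(t)=0$ for $t\le0$ and $R(t)=t$ for $t\ge1$.

Let $\lambda=\kappa/4$, and let $\xi_1,\dots,\xi_J$ be independent and uniform on $[-1,1]$. Define

$$g(t)=\eta\sum_{j=1}^J\xi_jR(Jt-j+1),\qquad f(t,s)=-a(t)\,b\big(\lambda(s-g(t))\big).$$

Take $\eta=c\,J^{-k-1}$, with $c=c(k)$ so small that $|g'|$, $|g''|$, and $|g^{(k+1)}|$ are at most $1$. Take $J=\lfloor(c\lambda)^{1/(k+1)}\rfloor$, so that $\lambda\eta\ge1$.

Let $T$ be twice the Jacobian of $(t,s)\mapsto(t,\lambda(s-g(t)))$. Direct calculation gives (C1) and (C2) with $\beta=1$. Proposition 2.4 gives (C3) with an absolute $L$.

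Start at $x_0=0$, where $f=-1$. At a point of $\mathcal L$ with $t\le1$ we have $a'=1$ and $b\ge1/4$, so $\chi\ge1/8$. A successful output must therefore have $t>1$ and lie in the strip $|s-g(t)|\le1/\lambda$.

*The frontier.* It suffices to consider deterministic methods that make $Q$ queries, the output included. Call a query a *hit* if it lies in the strip. All other queries return zero.

The *index* of a query is $\lceil Jt\rceil$, clipped to $[0,J]$. For $e<J$, the strip at indices up to $e$ depends only on $\xi_1,\dots,\xi_e$. The *frontier* is the largest index of a hit so far, initially $0$. Success requires it to reach $J$.

Fix $\xi_1,\dots,\xi_e$ and a query of index at least $e+\ell+1$, where $\ell\ge1$. The conditional law of $g(t)$ is log-concave, with variance at least $\frac{\eta^2}3\sum_{i=1}^{\ell}i^2\ge\eta^2\ell^3/9$. A log-concave density on the line is bounded by the reciprocal of its standard deviation [21, Lemma 5.5]. Hence

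$$\Pr(\text{hit}\mid\xi_1,\dots,\xi_e)\le6\ell^{-3/2}. \tag{5.1}$$

*Jumps of the frontier.* Fix $\ell\in\{1,2,4,\dots\}$ and consider jumps of size in $[2\ell,4\ell)$. Divide the frontier values into windows $(e-\ell,e]$ with $e=0,\ell,2\ell,\dots$. At most one such jump starts in each window, and it ends at an index of at least $e+\ell+1$. In particular, at most $J/\ell$ windows are relevant.

While the frontier is at most $e$, the run agrees with the run against an oracle that returns zero at all indices above $e$. That run depends only on $\xi_1,\dots,\xi_e$. The queries made while the frontier is in the window are thus an initial segment of a list determined by these variables.

Put $\theta=\sqrt{Q/J}$. By (5.1), the probability that one of the first $\lfloor\theta\ell^{5/4}\rfloor$ queries of this list makes such a jump is at most $6\theta\ell^{-1/4}$. More queries than that are made in at most $Q/(\theta\ell^{5/4})$ windows. The expected total size of the jumps at this scale is therefore at most

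$$4\ell\Big(\frac J\ell\cdot6\theta\ell^{-1/4}+\frac Q{\theta\ell^{5/4}}\Big)=28\,\ell^{-1/4}\sqrt{QJ}.$$

Jumps of size one contribute at most $Q$. Summing over $\ell$ bounds the expected final frontier by $Q+177\sqrt{QJ}$. This must be at least $J/2$, so $Q=\Omega(J)$. ∎

## 6 Conclusion

A smoothly moving metric need not be known in order to be matched. MOFRA attains the known-metric bound $O(nLF\varepsilon^{-2})$ on nonconvex objectives, with stiffness confined to an additive tracking term. The exponent of $\kappa$ in the best possible bound lies between $1/(k+1)$ and $1/k$ for frames of class $C^k$. For analytic frames in fixed dimension, the dependence is polylogarithmic.

The result concerns evaluations with exact values. The selection rule works with indefinite quadratic constraints and is not claimed to run in polynomial time. The polynomial $\Pi$ has large degree, and no numerical performance is claimed.

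Three questions remain open. The first is to close the gap between the two exponents. The second is to find a selection rule with polynomial arithmetic cost. The third is whether the cost for analytic frames can be made polynomial in both $n$ and $\log\kappa$.
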